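# Minimax Estimation of Stable Coefficients in Regression Models with Frequent Structural Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimation of a time-invariant regression coefficient when the other coefficients break at unknown dates, so often that the number of breaks may be proportional to the sample size $T$. The regressors are strictly exogenous and locally of full rank, the errors are finitely dependent with unknown distribution and more than four moments, and the breaks are bounded but need not be detectable. When each span of fixed, sufficient length contains at most $k$ breaks, the median root of an averaged polynomial converges at the rate $T^{-1/(4k+2)}$. When breaks are at least $L$ periods apart, with $L$ between a constant and $T^{1/3}$, an estimator that uses the breaks as instruments converges at the rate $T^{-1/6}/L$. Both come with uniformly valid confidence sets, given $k$ and $L$. If the model has an intercept and the regressor of interest is bounded, both rates are minimax, even for Gaussian errors of known variance. In that model, with spans of length proportional to $k$, uniformly consistent estimation is possible if and only if $k=o(\log T)$. The results also cover short panels with unit-specific break dates.

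**JEL Classification:** C13, C22, C23

**Key Words:** Change point; Incidental parameters; Minimax rate; Structural change; Uniform inference

## 1 Introduction

Work on regressions with structural changes has mostly proceeded by finding the breaks first and estimating the coefficients afterwards. Andrews (1993) tests for a break at an unknown date. Bai and Perron (1998) estimate a fixed number of breaks by least squares and allow some coefficients to stay constant. Harchaoui and Lévy-Leduc (2010) locate mean shifts with a total variation penalty. Qian and Su (2014) use the group fused Lasso in regressions with $O(\log T)$ breaks and derive the limiting distribution of the post-Lasso estimator. They point out that this distribution holds only pointwise, for the reasons given by Leeb and Pötscher (2005), and they leave robust inference on a parameter of interest open. For a single break, Elliott and Müller (2014) and Andrews et al. (2021) provide inference that accounts for the unknown date. Li and Müller (2009) show that the usual inference on stable parameters survives instabilities of order $T^{-1/2}$ in the others.

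Three difficulties arise when breaks are frequent. First, a small break between short regimes cannot be detected, yet many such breaks bias a stable coefficient if their timing is related to its regressor. Second, estimating the dates does not remove the bias: least squares with estimated dates can be inconsistent (Proposition 2.1). Third, the usual protection against selection errors, the double selection of Belloni et al. (2014), requires $o(\sqrt T)$ relevant controls. With a number of breaks proportional to $T$, one faces the incidental parameter problem of Neyman and Scott (1948) without knowing which observations share a parameter.

We approach this problem without estimating the number or the dates of the breaks. Suppose that a span of $L$ periods contains at most $k$ breaks. Among $2k+1$ independent estimates of the stable coefficient from disjoint blocks of the span, at least $k+1$ are unbiased. Form the polynomial that has these estimates as roots. Its expectation has the true value as a root of multiplicity at least $k+1$, whichever blocks are biased. This property survives averaging over spans, and a polynomial of degree $2k+1$ has at most one such root.

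We assume strictly exogenous regressors of locally full rank, finitely dependent errors with more than four moments, and bounded breaks. For the lower bounds we also need an intercept and a bounded regressor of interest. We obtain three results. For fixed $k$ and sufficiently large fixed $L$, the minimax rate is $T^{-1/(4k+2)}$. When $L$ is proportional to $k$, uniformly consistent estimation is possible if and only if $k=o(\log T)$. When breaks are at least $L$ periods apart and $L$ lies between a constant and $T^{1/3}$, the minimax rate is $T^{-1/6}/L$. Both rates are exact up to constants and are attained by confidence sets whose coverage is uniform over the dates and sizes of the breaks. We know of no earlier consistent estimator of a regression coefficient under an unknown error distribution and a number of unknown breaks proportional to $T$ whose timing may depend on the regressors.

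Several ingredients have precedents. Müller and Stadtmüller (1999) and Hao et al. (2021) use the spacing of change points to estimate an error variance without locating them. In the literature on invalid instruments, Han (2008) takes a median of estimates, and Sun et al. (2023) use products that have mean zero as soon as one factor is valid. There the invalid moments are the same throughout the sample, whereas our biased blocks change from span to span. The exponent $1/(4k+2)$ also governs mixing distributions with $k+1$ atoms (Heinrich and Kahn, 2018; Wu and Yang, 2020), and we borrow moment matching from that literature. The inconsistency result adapts the contamination argument of Huber (1964). One of our intervals adds a bias bound to its half-length, in the spirit of Armstrong et al. (2020).

Section 2 sets out the model and the estimators, Section 3 states their properties, and Section 4 concludes. The appendix contains the proofs.

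NOTATION. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_r$ for the $L^r$ norm. The standard normal distribution function is $\Phi$, and $\phi$ is the standard normal density in any dimension. The constant $C$ may change from line to line.

## 2 Estimation of Linear Regression Models with Frequent Breaks

### 2.1 The model

The observations satisfy

$$y_t=\theta^0d_t+\beta_t'x_t+u_t,\qquad t=1,\dots,T,\tag{2.1}$$

where the scalar $\theta^0$ is the parameter of interest and $x_t$ is $p\times1$. Put $w_t=(d_t,x_t')'$ and $\gamma_t=(\theta^0,\beta_t')'$. We condition on the regressors, so the path $\{\beta_t\}$ may depend on them in any way.

A date $t$ is a *break* if $\beta_t\neq\beta_{t-1}$. It is *inside* an interval if the interval contains both $t-1$ and $t$. Divide the sample into consecutive *spans* of length $L$, where for simplicity $L$ divides $T$. Fix $J>0$ and let $1\le k<L$. We consider two classes of data generating processes.

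* In $\mathcal P(k,L)$, there are at most $k$ breaks inside each span, each with $\|\beta_t-\beta_{t-1}\|\le J$. Changes between spans are unrestricted.
* $\mathcal P^*(L)$ is the subclass of $\mathcal P(1,L)$ in which any two breaks are at least $L$ periods apart.

In both classes $\theta^0$ is arbitrary, and the errors have any distribution allowed by Assumption A1 below. The first class imposes no minimum regime length. If each span is read as a cross-sectional unit, it is a panel of length $L$ whose individual effects and nuisance slopes change up to $k$ times at unit-specific dates.

The natural estimator minimizes the sum of squared residuals over $\theta$ and over all paths with at most $k$ breaks inside each span. It fails in the simplest case.

**Proposition 2.1** *Let $x_t=1$, let $u_t$ be i.i.d. $N(0,1)$, and fix $k$ and $L>k+1$. Suppose that every span has the same regressor values $\mathbf d\in\mathbb R^L$ and the same intercept path $f\in\mathbb R^L$. For almost every $\mathbf d$ there is an $f$ with one break, of size at most $J$, such that the least squares estimator of $\theta^0$ is inconsistent.*

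### 2.2 Block estimates

Fix an integer $b\ge p+1$, and let $M$ be a known bound on the range of dependence of the errors. Cut each span into pieces of $b+M$ periods, ignoring any remainder. The first $b$ periods of each piece form a *block*. A block $B$ is *regular* if the eigenvalues of $\Sigma_B=b^{-1}\sum_{t\in B}w_tw_t'$ lie in a fixed interval $[\underline c,\bar c]\subset(0,\infty)$. Put $K=\bar c/\underline c$.

For a regular block, let $\hat\gamma_B$ be the OLS estimate from regressing $y_t$ on $w_t$ over $B$, and let $\hat\theta_B$ be its first element. Given an integer $R$, call a span *usable* if it contains at least $R$ regular blocks, and let $N$ be the number of usable spans.

### 2.3 The median-root estimator

Take $R=2k+1$. Let $\hat\theta_{i1},\dots,\hat\theta_{iR}$ be the estimates from the first $R$ regular blocks of the $i$th usable span. Define

$$F_i(\theta)=\prod_{j=1}^{2k+1}(\theta-\hat\theta_{ij}),\qquad F(\theta)=\frac1N\sum_{i=1}^NF_i(\theta).\tag{2.2}$$

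The estimator $\hat\theta$ is the median of the real parts of the $2k+1$ complex roots of $F$, counted with multiplicity.

For inference, fix any $\varsigma>0$, put $\hat s_a^2=\varsigma+N^{-1}\sum_iF_i^{(a)}(\hat\theta)^2$, and define

$$\hat{\mathcal C}=\Big\{\theta:\ \sqrt N\,|F^{(a)}(\theta)|\le\Phi^{-1}\Big(1-\frac{\alpha}{2k+2}\Big)\hat s_a\ \text{ for }a=0,\dots,k\Big\}.\tag{2.3}$$

### 2.4 The break-weighted estimator

Now let $k=1$ and allow $L$ to grow. A break in one part of a span implies that the rest of the span has none. Evidence of a break can therefore serve as an instrument for the neighboring observations.

Take $R=18n$ for an integer $n$. Split the first $R$ regular blocks of each usable span into two consecutive *cells*. Split each cell into nine consecutive *windows* $W_1,\dots,W_9$ of $n$ regular blocks each. For $j\notin\{3,7\}$, let $g_j$ be the average of the $\hat\gamma_B$ in $W_j$, with first element $\bar\theta_j$. For $j\in\{3,7\}$, let $g_j$ be the pooled OLS estimate on $W_j$, and let $\Sigma_j$ be the average of its $\Sigma_B$.

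With $A_{ij}=\sqrt n(g_j-g_i)$ and $\kappa=nT^{-1/3}$, define

$$V=1+\|A_{19}\|^2,\qquad Q_l=A_{28}'\Sigma_3A_{35},\qquad Q_r=A_{28}'\Sigma_7A_{57},$$

$$\omega_4=\frac{\kappa+Q_r}{V},\qquad\omega_6=\frac{\kappa+Q_l}{V},\qquad\omega=\omega_4+\omega_6.$$

The statistic $Q_r$ looks for a break on the right of the cell and weights the estimate from the left, and $Q_l$ does the reverse. The divisor $V$ limits the influence of large breaks. Summing over cells, we define

$$\tilde\theta=\frac{\sum(\omega_4\bar\theta_4+\omega_6\bar\theta_6)}{\sum\omega}.\tag{2.4}$$

The associated interval is

$$\tilde{\mathcal C}=\tilde\theta\pm\{2\Lambda_T+\Phi^{-1}(1-\alpha/2)\,\tilde s\},\qquad\Lambda_T=\frac{K\,T^{-1/6}}{n\sqrt{8\underline c}},\tag{2.5}$$

where $\tilde s^2=\sum\tilde\nu^2/(\sum\omega)^2$ and $\tilde\nu=\omega_4(\bar\theta_4-\tilde\theta)+\omega_6(\bar\theta_6-\tilde\theta)$.

## 3 Asymptotic Properties

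### 3.1 Convergence rate of the median-root estimator

We use the following conditions.

**Assumption A1.** The errors are $M$-dependent, $E(u_t)=0$, and $\sup_tE|u_t|^q\le C_u$, for fixed $M\ge0$, $q>4$ and $C_u>0$.

**Assumption A2.** $N\ge c_0T/L$ for a fixed $c_0>0$.

Assumption A1 allows skewness and heteroskedasticity of unknown form. Because it is conditional on all the regressors, it excludes lagged dependent variables.

Assumption A2 involves only the regressors and can be checked. Suppose they are stationary and strong mixing, with a finite nonsingular second moment matrix. One can then choose $b$, $\underline c$ and $\bar c$ so that a block is irregular with probability below $1/4$. With probability approaching one, at least half of the spans then have at least half of their blocks regular. So A2 holds once $L$ exceeds a constant multiple of $R$. If $x_t=1$, $M=0$ and $d_t$ is i.i.d. with a continuous distribution, then for fixed $k$ and $L$ the median-root estimator needs only $L\ge4k+2$.

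**Theorem 3.1** *Suppose that Assumptions A1–A2 hold with $R=2k+1$, and that $L\le C_0k$ for a fixed $C_0$.*

*(i) There is a constant $C$, not depending on $k$, $L$ or $T$, such that*

$$\sup_{\mathcal P(k,L)}E\min\{1,|\hat\theta-\theta^0|\}\le C\,T^{-1/(4k+2)}.$$

*(ii) If $k$ and $L$ are fixed, then $\liminf_{T\to\infty}\inf_{\mathcal P(k,L)}P(\theta^0\in\hat{\mathcal C})\ge1-\alpha$, and the diameter of $\hat{\mathcal C}$ is $O_P(T^{-1/(4k+2)})$ uniformly over $\mathcal P(k,L)$.*

No lower bound on the break sizes is required, and no break is located. The order of the two operations in the estimator matters. A median taken within each span is generally biased, because noise changes the ranking of the block estimates. Averaging the polynomials first removes the noise and preserves the multiple root.

### 3.2 Optimality

With known dates and fixed $k$ and $L$, one could average the blocks without breaks and obtain the rate $T^{-1/2}$. The next theorem shows that the slower rate is unavoidable when the dates are unknown.

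**Assumption A3.** The first element of $x_t$ equals one, and $\sup_t|d_t|\le\bar d$ for a fixed $\bar d>0$.

**Theorem 3.2** *Suppose that Assumption A3 holds. The infima below are over all estimators $\check\theta$.*

*(i) Fix $k$ and $L$, and let the errors be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ known. For every $\varepsilon>0$ there is a $c>0$ such that, for all $T$,*

$$\inf_{\check\theta}\sup_{\mathcal P(k,L)}P\big(|\check\theta-\theta^0|\ge c\,T^{-1/(4k+2)}\big)\ge\tfrac12-\varepsilon.$$

*Any confidence set with coverage at least $1-\alpha$ over this class has diameter at least $cT^{-1/(4k+2)}$, with probability at least $1-2\alpha-\varepsilon$, under some member of the class.*

*(ii) Let the errors range over Assumption A1. If $L\le C_0k$ and $k\ge c_1\log T$ for fixed $C_0,c_1>0$, then for some $c>0$,*

$$\liminf_{T\to\infty}\ \inf_{\check\theta}\sup_{\mathcal P(k,L)}P(|\check\theta-\theta^0|\ge c)\ge\tfrac12.$$

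Part (i) holds for every design that satisfies A3. Its proof uses the Padé approximants of the exponential function to construct two distributions of breaks. They have different values of $\theta^0$ but give the data the same moments through order $2k$.

Under A1–A3 and $L\le C_0k$, Theorems 3.1(i) and 3.2(ii) show that a uniformly consistent estimator exists if and only if $k=o(\log T)$. For necessity, apply part (ii) along a subsequence. Thus a restriction such as "at most one date in a hundred is a break" does not permit consistent estimation when imposed on the sample as a whole. Given A2, it does when imposed on each span of length $o(\log T)$.

### 3.3 Regimes of growing length

We now determine how the rate for $k=1$ improves with the distance between breaks.

**Assumption A4.** $L\le T^{1/3}$ and $n\ge\max\{K^2,c_0L\}$.

Given A2, this requires only that $L$ exceed a constant and that $n$ be chosen proportional to $L$.

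**Theorem 3.3** *Suppose that Assumptions A1, A2 and A4 hold with $R=18n$. Then, uniformly over $\mathcal P(1,L)$, and even if $J=\infty$,*

*(i) $\tilde\theta-\theta^0=O_P(T^{-1/6}/L)$;*

*(ii) $P(\theta^0\in\tilde{\mathcal C})\ge1-\alpha-o(1)$, and the length of $\tilde{\mathcal C}$ is $O_P(T^{-1/6}/L)$.*

To see where the rate comes from, suppose that each span has a break of size $\delta\le L^{-1/2}$. Ignoring the breaks can cause a bias of order $\delta/L$. Using them as instruments removes the bias, but the instruments have mean of order $L\delta^2$, so the standard error is of order $T^{-1/2}/(L\delta^2)$. The two errors are equal at $\delta=T^{-1/6}$. The term $\kappa$ in the weights combines the two strategies without knowledge of $\delta$.

**Theorem 3.4** *Suppose that Assumption A3 holds and the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ known. For every $\varepsilon>0$ there is a $c>0$ such that, for all $T$ and all $L\le T^{1/3}$,*

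$$\inf_{\check\theta}\sup_{\mathcal P^*(L)}P\big(|\check\theta-\theta^0|\ge c\,T^{-1/6}/L\big)\ge\tfrac12-\varepsilon.$$

*The statement on confidence sets in Theorem 3.2(i) holds for this class with diameter $cT^{-1/6}/L$.*

Since $\mathcal P^*(L)\subset\mathcal P(1,L)$, both classes have minimax rate $T^{-1/6}/L$ under A1–A4. The rate runs from $T^{-1/6}$ for bounded $L$ to $T^{-1/2}$ at the upper end of the range.

The proof of Theorem 3.4 cannot treat the spans as independent, because a break must be possible at every date while excluding others nearby. We instead join the two hypotheses by a path of distributions with constant mean and covariance, and bound the derivative along that path by a sum of local terms.

## 4 Conclusion

Under Assumptions A1–A2, a stable coefficient can be estimated consistently, with uniformly valid confidence sets, when a positive fraction of all dates are bounded breaks and none can be detected. What is needed is a local bound on their frequency. With Assumption A3, the exact rate is $T^{-1/(4k+2)}$ for $k$ breaks per span of fixed length. With A4 as well, it is $T^{-1/6}/L$ for breaks at least $L$ periods apart.

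Several questions remain. First, unlike Qian and Su (2014), we do not allow lagged dependent variables or errors with dependence of infinite range. Second, we have not determined the exact rate when $k\ge2$ and $L$ grows. Third, the procedures take $k$ and $L$ as given, and we have not studied their finite-sample behavior by simulation.

## References

Andrews, D. W. K. (1993) Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821-856.

Andrews, I., T. Kitagawa & A. McCloskey (2021) Inference after estimation of breaks. *Journal of Econometrics* 224, 39-59.

Armstrong, T. B., M. Kolesár & S. Kwon (2020) Bias-aware inference in regularized regression models. arXiv:2012.14823.

Bai, J. & P. Perron (1998) Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47-78.

Baker, G. A. & P. Graves-Morris (1996) *Padé Approximants*, 2nd edition. Cambridge University Press.

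Belloni, A., V. Chernozhukov & C. Hansen (2014) Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies* 81, 608-650.

Elliott, G. & U. K. Müller (2014) Pre and post break parameter inference. *Journal of Econometrics* 180, 141-157.

Hall, P. & C. C. Heyde (1980) *Martingale Limit Theory and Its Application*. Academic Press.

Han, C. (2008) Detecting invalid instruments using $L_1$-GMM. *Economics Letters* 101, 285-287.

Hao, N., Y. S. Niu & H. Xiao (2021) Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

Harchaoui, Z. & C. Lévy-Leduc (2010) Multiple change-point estimation with a total variation penalty. *Journal of the American Statistical Association* 105, 1480-1493.

Heinrich, P. & J. Kahn (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2844-2870.

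Huber, P. J. (1964) Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73-101.

Leeb, H. & B. M. Pötscher (2005) Model selection and inference: facts and fiction. *Econometric Theory* 21, 21-59.

Li, H. & U. K. Müller (2009) Valid inference in partially unstable generalized method of moments models. *Review of Economic Studies* 76, 343-365.

Marden, M. (1966) *Geometry of Polynomials*, 2nd edition. American Mathematical Society.

Müller, H.-G. & U. Stadtmüller (1999) Discontinuous versus smooth regression. *Annals of Statistics* 27, 299-337.

Neyman, J. & E. L. Scott (1948) Consistent estimates based on partially consistent observations. *Econometrica* 16, 1-32.

Qian, J. & L. Su (2014) Shrinkage estimation of regression models with multiple structural changes. Working Paper 06-2014, Singapore Management University. Published in *Econometric Theory* 32 (2016), 1376-1433.

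Sun, B., Z. Liu & E. J. Tchetgen Tchetgen (2023) Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika* 110, 953-971.

Wu, Y. & P. Yang (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981-2007.

# APPENDIX

## A Some Technical Lemmas

We use Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) in the following form. For martingale differences $X_i$ and $r\ge2$,

$$\Big\|\sum_iX_i\Big\|_r\le C_r\Big(\sum_i\|X_i\|_r^2\Big)^{1/2}.\tag{A.1}$$

**Lemma A.1** *Under Assumption A1, the estimates $\hat\gamma_B$ from regular blocks are independent, and $\|\hat\gamma_B-E\hat\gamma_B\|_q\le C$. If $t_B$ is the first date of $B$, then*

$$E\hat\gamma_B=\gamma_{t_B}+\sum_{\tau}H_{B,\tau}(\gamma_\tau-\gamma_{\tau-1}),\qquad\|H_{B,\tau}\|\le K,$$

*where the sum is over the breaks inside $B$.*

**Proof.** Distinct blocks are separated by at least $M$ unused periods, which gives independence. On a regular block, $\hat\gamma_B-E\hat\gamma_B$ is a combination of $b$ errors with bounded coefficients. The formula for the mean holds with $H_{B,\tau}=\Sigma_B^{-1}b^{-1}\sum_{t\in B,\,t\ge\tau}w_tw_t'$. ■

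The next bound is of the Montel–Van Vleck type (Marden, 1966).

**Lemma A.2** *Let $F$ be a monic polynomial of degree $2k+1$, and let $\hat\theta$ be the median of the real parts of its roots. For every real $\theta$,*

$$\min\{1,|\hat\theta-\theta|\}^{2k+1}\le4^k\max_{0\le a\le k}\frac{|F^{(a)}(\theta)|}{a!}.$$

**Proof.** Translate so that $\theta=0$, and call the maximum $D$. Order the roots as $|v_1|\le\dots\le|v_{2k+1}|$ and put $r=|v_{k+1}|$. At least $k+1$ real parts lie in $[-r,r]$, so $|\hat\theta|\le r$. We may assume $r>0$. Near zero,

$$\prod_{i\le k}(v-v_i)=F(v)\prod_{i>k}(v-v_i)^{-1}.$$

The coefficient of $v^m$ in the last product has modulus at most $\binom{m+k}{k}r^{-(k+1+m)}$. Comparing the coefficients of $v^k$ gives

$$1\le D\sum_{a=0}^k\binom{2k-a}{k}r^{-(2k+1-a)}\le D\binom{2k+1}{k+1}\min\{1,r\}^{-(2k+1)}.$$

The last binomial coefficient is at most $4^k$. ■

**Lemma A.3** *Let $m\ge k\ge1$, and let $\mathbf 1$ be the vector of ones in $\mathbb R^m$. There is a finitely supported random vector $\xi\in\mathbb R^m$, with at most $k$ nonzero elements, such that $\mathbf 1-\xi$ and $\xi-\mathbf 1$ have the same moments of all orders up to $2k$.*

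**Proof.** For $j\ge0$, let $P_j$ be the numerator of the diagonal Padé approximant to the exponential. It is a real polynomial of degree $j$ with $P_j(0)=1$ and $P_j(x)-e^xP_j(-x)=O(x^{2j+1})$ (Baker and Graves-Morris, 1996, Section 1.2). Hence the odd part of $e^{-x/2}P_j(x)$ is $O(x^{2j+1})$.

Let $S$ be a uniformly random $k$-subset of $\{1,\dots,m\}$, and define

$$\mathcal M_\epsilon(z)=\sum_{|A|\le k}P(A\subset S)\,P_{k-|A|}(2\epsilon\mathbf 1'z)\prod_{t\in A}\big(e^{z_t^2/2}-1\big).$$

This power series has constant term one and three further properties.

(a) Each of its monomials involves at most $k$ variables, because $P_{k-|A|}$ has degree $k-|A|$.

(b) The odd part of $e^{-\epsilon\mathbf 1'z}\mathcal M_\epsilon(z)$ has no term of degree below $2k+1$. Indeed, the product over $A$ is even and starts in degree $2|A|$, while the odd part of the remaining factor starts in degree at least $2(k-|A|)+1$.

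(c) $\mathcal M_0$ is the moment generating function of the vector $X^0$ that has independent $N(0,1)$ elements on $S$ and zeros elsewhere.

Let $\mathcal S$ be the set of vectors with at most $k$ nonzero elements. Let $\psi(x)$ list the monomials of degrees $1,\dots,2k$ that involve at most $k$ variables. We claim that $E\psi(X^0)$ is interior to the convex hull of $\psi(\mathcal S)$. Otherwise some $l\ne0$ satisfies $l'\{\psi(x)-E\psi(X^0)\}\ge0$ on $\mathcal S$. This polynomial has mean zero under $X^0$, whose support is $\mathcal S$. It therefore vanishes on every coordinate subspace of dimension $k$, which forces $l=0$.

The coefficients of $\mathcal M_\epsilon$ are continuous in $\epsilon$. By (c) and the claim, for a small $\epsilon>0$ there is a finitely supported $X\in\mathcal S$ whose moments $E\psi(X)$ are those encoded by $\mathcal M_\epsilon$. Moments involving more than $k$ variables vanish for $X$, and by (a) they vanish for $\mathcal M_\epsilon$. Thus $Ee^{z'X}$ agrees with $\mathcal M_\epsilon(z)$ through degree $2k$. By (b), the odd moments of $X-\epsilon\mathbf 1$ of order below $2k+1$ are zero. Take $\xi=X/\epsilon$. ■

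Below, $Z$ is a vector of independent standard complex normal variables, so that $E|Z_t|^2=1$.

**Lemma A.4** *Let $G$ be a finitely supported random vector with mean $\bar G$. Let $p$ be the density of $G+U$, where $U$ is standard normal and independent of $G$. Let $h$ be a finite real linear combination of translates of $\phi$ and their derivatives, and define $H$ by*

$$\int e^{z'y}h(y)\,dy=e^{z'\bar G+z'z/2}H(z).$$

*If $H$ has no term of degree below $r$, then for every $a\in(0,1]$,*

$$\int\frac{h^2}{p}\le\exp\big(\tfrac12E\|G-\bar G\|^2\big)\,a^{2r}\,E|H(Z/a)|^2.$$

**Proof.** Translate so that $\bar G=0$. By Jensen's inequality,

$$p(y)=\phi(y)Ee^{y'G-\|G\|^2/2}\ge\phi(y)e^{-E\|G\|^2/2}.$$

Write $H(z)=\sum_\mu H_\mu z^\mu$ over multi-indices $\mu$. The $H_\mu$ are the coefficients of $h/\phi$ in the Hermite basis, so $\int h^2/\phi=\sum_\mu\mu!H_\mu^2$. The monomials $Z^\mu$ are orthogonal with $E|Z^\mu|^2=\mu!$, so $E|H(Z/a)|^2=\sum_\mu a^{-2|\mu|}\mu!H_\mu^2$. Only terms with $|\mu|\ge r$ occur. ■

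**Lemma A.5** *Suppose that two priors on a class fix $\theta^0$ at $\theta_1$ and $\theta_2$, and induce distributions of the data at total variation distance $v$. Then every estimator errs by at least $|\theta_1-\theta_2|/2$, with probability at least $(1-v)/2$, under some member of the class. Every confidence set with coverage $1-\alpha$ contains both values, with probability at least $1-2\alpha-v$, under some member.*

**Proof.** The test that selects the value closer to the estimator has error probabilities summing to at least $1-v$. Under the first prior, the confidence set contains $\theta_1$ with probability at least $1-\alpha$, and contains $\theta_2$ with probability at least $1-\alpha-v$. ■

## B Proof of Proposition 2.1

Let $\psi(v)$ be the squared distance from $v\in\mathbb R^L$ to the set of paths with at most $k$ breaks. Put $\Psi(v)=E\psi(v+U)$ with $U$ standard normal, so that $\Psi$ is smooth. The concentrated criterion, averaged over spans, converges uniformly on compact sets to $\Psi((\theta^0-\theta)\mathbf d+f)$. Consistency therefore requires $\mathbf d'\nabla\Psi(f)=0$.

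Suppose this holds for all small $f$ with one break. Such paths span $\mathbb R^L$, so differentiating at zero gives $\nabla^2\Psi(0)\mathbf d=0$. On the other hand, $E\psi(\sqrt s\,U)=s\Psi(0)$, and the heat equation gives $\operatorname{tr}\nabla^2\Psi(0)=2\Psi(0)$. This is positive because $L>k+1$. Hence $\mathbf d$ lies in a fixed proper subspace. ■

## C Proof of Theorem 3.1

(i) At most $k$ of the blocks used in span $i$ have a break inside them. By Lemma A.1,

$$EF_i(\theta)=\prod_{j=1}^{2k+1}(\theta-E\hat\theta_{ij})$$

is divisible by $(\theta-\theta^0)^{k+1}$. Therefore

$$EF_i^{(a)}(\theta^0)=0,\qquad a=0,\dots,k.\tag{C.1}$$

Each block has bias at most $KbJ$. So $\|\hat\theta_{ij}-\theta^0\|_q\le C_1$ for a constant $C_1\ge1$ that does not depend on $k$, $L$ or $T$. The quantity $F_i^{(a)}(\theta^0)/a!$ is a sum of at most $2^{2k+1}$ products of such independent factors, so for all $a$,

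$$\|F_i^{(a)}(\theta^0)/a!\|_q\le(2C_1)^{2k+1}.\tag{C.2}$$

The $F_i$ are independent. Lemma A.2, (C.1) and (C.2) give

$$E\min\{1,|\hat\theta-\theta^0|\}^{4k+2}\le16^k\sum_{a=0}^kE\Big(\frac{F^{(a)}(\theta^0)}{a!}\Big)^2\le\frac{16^k(k+1)(2C_1)^{4k+2}}{N}.$$

Use $N\ge c_0T/(C_0k)$, take the $(4k+2)$th root, and apply Jensen's inequality. The resulting constant is bounded in $k$.

(ii) Take any sequence of members of $\mathcal P(k,L)$. Expand $F_i^{(a)}(\hat\theta)$ around $\theta^0$. By (i), (C.2) and Chebyshev's inequality,

$$\hat s_a^2=\varsigma+\sigma_{a,T}^2+o_P(1),\qquad\sigma_{a,T}^2=N^{-1}\sum_iE\{F_i^{(a)}(\theta^0)^2\}\le C.$$

Pass to a subsequence on which each $\sigma_{a,T}^2$ has a limit $\sigma_a^2$. Then $\sqrt NF^{(a)}(\theta^0)$ converges in distribution to $N(0,\sigma_a^2)$. This follows from Lyapunov's theorem if $\sigma_a>0$, and from Chebyshev's inequality otherwise. Each of the $k+1$ inequalities in (2.3) thus fails at $\theta^0$ with limiting probability at most $\alpha/(k+1)$, which proves coverage.

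By Lemma A.2, every $\theta\in\hat{\mathcal C}$ satisfies $\min\{1,|\hat\theta-\theta|\}^{2k+1}\le CN^{-1/2}\max_a\hat s_a$. Since $\hat s_a=O_P(1)$, the bound on the diameter follows. ■

## D Proof of Theorem 3.2

Set all elements of $\beta_t$ to zero except the intercept, which we denote by $f_t$.

(i) By rescaling, take $\sigma=1$. Index the dates of a span by $1,\dots,L$, and draw $(\xi_2,\dots,\xi_L)$ from Lemma A.3. For $0<\epsilon\le1$ put

$$G_t=\epsilon\sum_{s=2}^t(d_s-d_{s-1})(1-\xi_s)=\epsilon d_t+f_t,\qquad f_t=-\epsilon d_1-\epsilon\sum_{s=2}^t(d_s-d_{s-1})\xi_s.$$

The path $f$ has at most $k$ breaks inside the span, each of size at most $C\epsilon$. For small $\epsilon$, the mean vectors $G$ and $-G$ are therefore admissible, with $\theta^0=\epsilon$ and $\theta^0=-\epsilon$ respectively. Let $p_+$ and $p_-$ be the resulting densities of the observations in the span.

The vector $G$ is linear in $\mathbf 1-\xi$. Hence $EG=0$, and $H(z)=Ee^{z'G}-Ee^{-z'G}$ has no term of degree below $2k+1$. Since $\|G\|\le C\epsilon$, we have $E|H(Z/\epsilon)|^2\le C$. Lemma A.4 gives

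$$\int\frac{(p_+-p_-)^2}{p_+}\le C\epsilon^{4k+2}.$$

Draw $\xi$ independently in each span. The chi-squared divergence for the whole sample is then at most $\exp(CT\epsilon^{4k+2})-1$. With $\epsilon=cT^{-1/(4k+2)}$ and $c$ small, the total variation distance is at most $\varepsilon$. Lemma A.5 completes the proof.

(ii) Choose $\sigma>0$ with $(2\sigma)^q\le C_u$. Under the first hypothesis, $\theta^0=0$, $f=0$, and the $y_t$ are independent and uniform on $\{-\sigma,\sigma\}$.

For the second, let $\xi_t$ be independent Bernoulli variables with mean $\rho\le1/2$. Put

$$\theta^0=\epsilon=\rho\min\{\sigma,J/2\}/\bar d,\qquad f_t=-\epsilon d_t\xi_t/\rho.$$

Given $\xi$, let the $y_t$ be independent with values in $\{-\sigma,\sigma\}$ and means $\epsilon d_t(1-\xi_t/\rho)$. These means lie in $[-\sigma,\sigma]$. The errors satisfy A1, and all breaks have size at most $J$. After averaging over $\xi$, the $y_t$ are independent and uniform on $\{-\sigma,\sigma\}$, exactly as under the first hypothesis.

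A span has more than $k$ breaks only if more than $k/2$ of its $\xi_t$ equal one. This has probability at most $2^L\rho^{k/2}\le(2^{C_0}\sqrt\rho)^k$, which is at most $T^{-2}$ for a small fixed $\rho$. Conditioning the second prior on $\mathcal P(k,L)$ therefore changes the distribution of the data by at most $1/T$ in total variation. Apply Lemma A.5. ■

## E Proof of Theorem 3.3

Put $\nu=\omega_4(\bar\theta_4-\theta^0)+\omega_6(\bar\theta_6-\theta^0)$, so that $\tilde\theta-\theta^0=\sum\nu/\sum\omega$. The $g_j$ are independent within and across cells. By Lemma A.1 and (A.1), $\|\sqrt n(g_j-Eg_j)\|_q\le C$.

Fix a cell. Let $\gamma_-$ and $\gamma_+$ be the coefficients before and after the break in its span, and put $\Delta=\sqrt n(\gamma_+-\gamma_-)$. If there is no break, put $\Delta=0$.

*Step 1: Means.* We show that

$$E\omega\ge0,\qquad|E\nu|\le\Lambda_TE\omega.\tag{E.1}$$

By independence, $E\omega=(2\kappa+EQ_l+EQ_r)E(1/V)$. Also $E\nu=0$ unless the break is inside a block of $W_4$ or $W_6$. If $\gamma_t$ is constant on $W_3,\dots,W_7$, then $EQ_l=EQ_r=0$ and (E.1) holds.

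Otherwise $W_2$ precedes the break and $W_8$ follows it, so $EA_{28}=\Delta$. Write $Eg_j=\gamma_-+H_j(\gamma_+-\gamma_-)$, where $H_j=0$ for a window before the break and $H_j=I$ for a window after it. Then

$$EQ_l=\Delta'\Sigma_3(H_5-H_3)\Delta,\qquad EQ_r=\Delta'\Sigma_7(H_7-H_5)\Delta.$$

There are three cases.

(a) $W_5$ follows the break. Then $EQ_r=0$. Moreover $EQ_l\ge0$, because $\Sigma_3(I-H_3)$ is the part of $\Sigma_3$ contributed by observations before the break. If the break is inside a block of $W_4$, then $H_3=0$ and

$$E\omega\ge(2\kappa+\underline c\|\Delta\|^2)E(1/V)\ge\sqrt{8\kappa\underline c}\,\|\Delta\|E(1/V).$$

Only that block is biased, so Lemma A.1 gives

$$|E\nu|=\kappa|E\bar\theta_4-\theta^0|E(1/V)\le\kappa Kn^{-3/2}\|\Delta\|E(1/V).$$

The ratio of the two bounds is $K\sqrt\kappa\,n^{-3/2}/\sqrt{8\underline c}=\Lambda_T$.

(b) $W_5$ precedes the break. This is symmetric to (a).

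(c) $W_5$ has observations from both regimes. Then $E\nu=0$, $H_3=0$ and $H_7=I$. By Lemma A.1, $H_5=sI+H/n$ with $s\in[0,1]$ and $\|H\|\le K$. Since $\|\Sigma_3-\Sigma_7\|\le\bar c$ and $n\ge K^2$,

$$EQ_l+EQ_r\ge(\underline c-\bar cK/n)\|\Delta\|^2\ge0.$$

This proves (E.1).

*Step 2: Higher moments.* Let $a=\|\Delta\|$ if $W_1$ precedes the break and $W_9$ follows it, and let $a=0$ otherwise. In the latter case $\gamma_t$ is constant on $W_2,\dots,W_8$. In both cases,

$$\frac1V\le\frac{2(1+\|A_{19}-EA_{19}\|^2)}{1+a^2}.$$

This is trivial for $a=0$, and otherwise follows from $1+\|v+w\|^2\le2(1+\|v\|^2)(1+\|w\|^2)$. With $r=q/2>2$, we obtain $\|1/V\|_r\le C/(1+a^2)$.

Each of $A_{28}$, $A_{35}$, $A_{57}$, $\sqrt n(\bar\theta_4-\theta^0)$ and $\sqrt n(\bar\theta_6-\theta^0)$ has $L^r$ norm at most $C(1+a)$, and at most $C$ when its mean is zero. Because there is at most one break, $A_{57}$ and $\bar\theta_4-\theta^0$ cannot both have nonzero means. Neither can $A_{35}$ and $\bar\theta_6-\theta^0$. By independence and $\kappa\le1$,

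$$\|\omega\|_r\le C,\qquad\|\sqrt n\,\nu\|_r\le C.\tag{E.2}$$

The bound $J$ has not been used.

*Step 3: The rate.* Each usable span has a cell with constant coefficients. In that cell $E\omega=2\kappa E(1/V)\ge2\kappa/EV\ge\kappa/C$. By (E.1), $\Omega\equiv\sum E\omega\ge\kappa N/C$.

Assumptions A2 and A4 give $n\asymp L$ and $nN\asymp T$, so $\kappa N\asymp T^{2/3}$. By (E.2), $\sum\omega=\Omega+O_P(\sqrt N)=\Omega(1+o_P(1))$. Using (E.1) again,

$$|\tilde\theta-\theta^0|\le\Lambda_T(1+o_P(1))+\frac{|\sum(\nu-E\nu)|}{|\sum\omega|}.\tag{E.3}$$

The last numerator is $O_P(\sqrt{N/n})$, and

$$\frac{\sqrt{N/n}}{\kappa N}\asymp\frac{T^{-1/6}}{n}\asymp\Lambda_T.\tag{E.4}$$

This proves (i).

*Step 4: Coverage.* We have $\tilde\nu=\nu-(\tilde\theta-\theta^0)\omega$ and $n(\tilde\theta-\theta^0)^2=o_P(1)$. By (E.2) and the weak law of large numbers,

$$\frac nN\sum\tilde\nu^2=\frac nN\sum E\nu^2+o_P(1)=O_P(1).$$

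With (E.4), this gives the length of the interval.

Take any sequence of data generating processes, and a subsequence on which $(n/N)\sum\operatorname{Var}(\nu)$ converges. Suppose the limit is positive. Lyapunov's theorem and $E\nu^2\ge\operatorname{Var}(\nu)$ show that the last term of (E.3) is at most $\Phi^{-1}(1-\alpha/2)\tilde s$ with probability at least $1-\alpha-o(1)$. If the limit is zero, that term is $o_P(\Lambda_T)$ by (E.4). In both cases (2.5) has the stated coverage. ■

## F Proof of Theorem 3.4

By rescaling, take $\sigma^2=2$ and $|d_t|\le1$. As in Appendix D, only the intercept $f_t$ is nonzero. For a small constant $\delta_0\le1$, put

$$\delta=\delta_0T^{-1/6},\qquad\epsilon=\frac{\delta}{64L},\qquad a=\delta\sqrt L\le1.$$

Let $\mathbf d_j\in\mathbb R^T$ equal $d_t$ on span $j$ and zero elsewhere. Span indices in sums are restricted to $1,\dots,T/L$.

*Step 1: The priors.* Let $\xi_j$, $j\in\mathbb Z$, be independent fair Bernoulli variables, and put $I_j=\xi_j(1-\xi_{j-1})(1-\xi_{j-2})$. Then $EI_j=1/8$, and $I_iI_j=0$ when $1\le|i-j|\le2$.

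For $r=0,\dots,L$, let $v_{j,r}\in\mathbb R^T$ be the indicator of the sample dates from $(j-1)L+r+1$ to $(j+1)L$. Put $e_{j,r}=d_{(j-1)L+r}/(8L)$ for $1\le r\le L$, and $e_{j,0}=e_{j,L+1}=0$.

Give span $j$ a parameter $\eta_j\in[-1,1]$ and a mark $(s_j,r_j)$, independent of everything else, with

$$P(s_j=s,\ r_j=r)=\frac12\Big\{\frac1{L+1}+s\eta_j(e_{j,r+1}-e_{j,r})\Big\},\qquad s=\pm1,\quad r=0,\dots,L.$$

These numbers are positive and sum to one. Define

$$\mathbf f_j=\delta I_js_jv_{j,r_j},\qquad\mathbf g_j=\mathbf f_j-\eta_j\epsilon\mathbf d_j,\qquad\mathbf g=\sum_j\mathbf g_j.$$

When $I_j=1$, the path $\mathbf f_j$ can break only at one date in $[(j-1)L+1,\,jL+1]$ and at $(j+1)L+1$. The next nonzero $\mathbf f_i$ starts no earlier than $(j+2)L+1$. So the breaks of $\sum_j\mathbf f_j$ have size $\delta$ and are at least $L$ apart. If all $\eta_j$ equal $\eta$, then $\mathbf g$ is the mean vector of a member of $\mathcal P^*(L)$ with $\theta^0=-\eta\epsilon$. We compare $\eta=1$ with $\eta=-1$.

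A telescoping sum gives $E(s_jv_{j,r_j})=\eta_j\mathbf d_j/(8L)$, so $E\mathbf g_j=0$. The marginal distribution of $r_j$ is uniform, so $E\mathbf f_j\mathbf f_j'$ does not depend on $\eta_j$. Moreover,

$$E\mathbf g_i\mathbf g_j'=\mathbf 1\{i=j\}E\mathbf f_j\mathbf f_j'-\eta_i\eta_j\epsilon^2\mathbf d_i\mathbf d_j'\qquad\text{for }|i-j|\le2.\tag{F.1}$$

*Step 2: A path with constant covariance.* Let $\Gamma=\epsilon^2\sum_{|i-j|\le2}\mathbf d_i\mathbf d_j'$, which satisfies $\|\Gamma\|\le5\epsilon^2L<1$. Let $U$ be an independent standard normal vector, and let $p$ be the density of $Y=\mathbf g+U$. With all $\eta_j=\eta$, let $\bar p_\eta$ be the convolution of $p$ with $N(0,I-(1-\eta^2)\Gamma)$.

At $\eta=\pm1$, $\bar p_\eta$ is the density of the data under the two priors. The intermediate densities need not belong to the model. By the heat equation, $\partial_\eta\bar p_\eta$ is the convolution of the same normal distribution with

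$$h=\sum_j\mathcal D_jp,\qquad\mathcal D_j=\frac{\partial}{\partial\eta_j}+\eta\epsilon^2\sum_{i:\,|i-j|\le2}(\mathbf d_j'\nabla)(\mathbf d_i'\nabla).$$

Here and below, derivatives are evaluated with all parameters equal to $\eta$. Convolution does not increase the $L^1$ norm, so the Cauchy–Schwarz inequality gives

$$\frac12\int|\bar p_1-\bar p_{-1}|\le\sup_{|\eta|\le1}\Big(\int\frac{h^2}{p}\Big)^{1/2}.\tag{F.2}$$

*Step 3: Localization.* Let $\mathcal O_j$ be generated by all the Bernoulli variables and marks, except $\xi_{j-4},\dots,\xi_{j+2}$ and the marks of spans $j-4,\dots,j+4$. Put $G_j=\sum_{|i-j|\le4}\mathbf g_i$. Then $\|G_j\|\le Ca$, and $\mathbf g-G_j$ is $\mathcal O_j$-measurable. Neither $\mathbf g-G_j$ nor the distribution of the variables generating $\mathcal O_j$ depends on $\eta_j$.

Let $p_j$ be the conditional density of $G_j+U$ given $\mathcal O_j$, and define

$$\zeta_j=\frac{\mathcal D_jp_j}{p_j}(G_j+U).$$

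Since $p(y)=Ep_j(y-\mathbf g+G_j)$, Bayes' formula gives $(\mathcal D_jp/p)(Y)=E(\zeta_j\mid Y)$. Also $E\zeta_j=0$, because $\mathcal D_jp_j$ integrates to zero.

In the ratio defining $\zeta_j$, the normal densities of the coordinates outside spans $j-4,\dots,j+5$ cancel. The density $p_j$ depends on $\mathcal O_j$ only through $\xi_{j-6},\xi_{j-5},\xi_{j+3},\xi_{j+4}$. Hence $\zeta_j$ is a function of the Bernoulli variables, marks and errors of the spans within distance six of $j$. It is independent of $\zeta_i$ when $|i-j|>12$, and so

$$\int\frac{h^2}{p}\le E\Big(\sum_j\zeta_j\Big)^2\le25\sum_jE\zeta_j^2=25\sum_jE\int\frac{(\mathcal D_jp_j)^2}{p_j}.\tag{F.3}$$

*Step 4: The local bound.* We apply Lemma A.4 conditionally on $\mathcal O_j$. Put $\bar G=E(G_j\mid\mathcal O_j)$ and $m(z)=E(e^{z'G_j}\mid\mathcal O_j)$. The function associated with $\mathcal D_jp_j$ is

$$H(z)=e^{-z'\bar G}\Big\{\frac{\partial m(z)}{\partial\eta_j}+\eta\epsilon^2(\mathbf d_j'z)\sum_{i:\,|i-j|\le2}(\mathbf d_i'z)\,m(z)\Big\}.\tag{F.4}$$

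For $|i-j|\le2$, the pair $(\mathbf g_i,\mathbf g_j)$ is independent of $\mathcal O_j$. For $|i-j|>2$, $\mathbf g_j$ is independent of $(\mathbf g_i,\mathcal O_j)$ and has mean zero for every $\eta_j$. It follows that $\partial m/\partial\eta_j$ has no constant or linear term. By (F.1), its quadratic term is

$$-\eta\epsilon^2(\mathbf d_j'z)\sum_{i:\,|i-j|\le2}(\mathbf d_i'z),$$

which cancels in (F.4). Thus $H$ has no term of degree below three, and Lemma A.4 gives

$$\int\frac{(\mathcal D_jp_j)^2}{p_j}\le Ca^6E|H(Z/a)|^2.\tag{F.5}$$

It remains to bound the last expectation. Differentiating the shift and the distribution of the $j$th mark yields

$$\frac{\partial m(z)}{\partial\eta_j}=-\epsilon(\mathbf d_j'z)m(z)+S(z)\,E\big(I_je^{z'(G_j-\mathbf f_j)}\mid\mathcal O_j\big),\tag{F.6}$$

where, by summation by parts,

$$S(z)=\sum_{r=0}^L(e_{j,r+1}-e_{j,r})\sinh(\delta z'v_{j,r})=\sum_{r=1}^Le_{j,r}\big\{\sinh(\delta z'v_{j,r-1})-\sinh(\delta z'v_{j,r})\big\}.$$

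Now set $z=Z/a$, so that $\delta z=Z/\sqrt L$. We need three bounds.

First, if $\|v\|\le Ca$, then $e^{z'v}$ has bounded moments of every fixed order. The same holds for mixtures of such exponentials. This covers $e^{-z'\bar G}$, $m(z)$ and the conditional expectation in (F.6).

Second, $\epsilon\mathbf d_i'z$ is complex normal with standard deviation at most $\epsilon\sqrt L/a=1/(64L)$.

Third, passing from $v_{j,r}$ to $v_{j,r-1}$ adds one new coordinate $Z_t$, and $Ee^{\pm Z_t/\sqrt L}=1$. The differences in braces, taken in decreasing order of $r$, are therefore martingale differences. Each has $L^4$ norm at most $C/\sqrt L$, because $|\sinh(w+x)-\sinh w|\le|x|e^{|w|+|x|}$. Applying (A.1) to the real and imaginary parts, and using $|e_{j,r}|\le1/(8L)$, gives

$$\|S(Z/a)\|_4\le C\Big(\sum_{r=1}^L\frac{e_{j,r}^2}{L}\Big)^{1/2}\le\frac CL.$$

By (F.4), (F.6) and Hölder's inequality, $E|H(Z/a)|^2\le C/L^2$.

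*Step 5: Conclusion.* Combining (F.2), (F.3) and (F.5), the total variation distance between the two distributions of the data is at most

$$C\Big(\frac TL\cdot\frac{a^6}{L^2}\Big)^{1/2}=C(T\delta^6)^{1/2}=C\delta_0^3.$$

Choose $\delta_0$ so that this is at most $\varepsilon$ and the breaks respect the bound $J$. The two values of $\theta^0$ differ by $2\epsilon=\delta_0T^{-1/6}/(32L)$, and Lemma A.5 gives both claims. ■
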